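\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{How Much Active Learning Can Speed Up Requirement Mining of Stochastic Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the worst-case number of simulations needed to mine the threshold of a signal temporal logic requirement that must hold in expected robustness. We fix a bounded discrete-time formula whose predicates read separate outputs and whose robustness depends on at least two samples. Every simulation uses fresh randomness. Up to bounded offsets, every run depends on the $d$-dimensional initial condition through functions of bounded norm for the Gaussian kernel ($\nu=\infty$) or a Mat\'ern kernel with $\nu>2$. Gaussian process theory suggests that about $\eps^{-(2+d/\nu)}$ simulations give accuracy $\eps$. We show that, even if whole traces are observed, the optimal exponent is $\max\{2+d/\nu,\,1+d/2\}$ for every such formula. A passive design attains it for conjunctive formulas. For all others the passive exponent is $\max\{2+d/\nu,\,d\}$. If only noisy values of the expected robustness are observed, as in the scheme of Chen, Sabato and Kong, the exponent is $2+d/2$ or $2+d$, and active learning lowers it only for purely disjunctive formulas. For the Gaussian kernel, worst-case regret $\tO(\sqrt T)$ is impossible from values in every dimension, and from traces when $d\ge3$.
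\end{abstract}

\section{Introduction}

In this paper, we study the limits of active learning for mining signal temporal logic (STL) requirements of stochastic cyber-physical systems. A miner receives a simulator and a requirement template, and must find a parameter value for which the requirement holds with little to spare \cite{jin}. The robustness degree \cite{fainekos,donze} turns this task into global optimization over the initial conditions. For a stochastic system, the objective is the expected robustness.

Chen, Sabato and Kong \cite{chen} proposed to model this objective by a Gaussian process (GP) with a Gaussian or Mat\'ern kernel, and to choose simulations by a confidence-bound rule. Their regret bound, like that of GP-UCB \cite{srinivas}, is $\tO(\sqrt T)$ for the Gaussian kernel. Later work on stochastic systems assumes that the expected robustness has bounded norm in the reproducing kernel Hilbert space (RKHS) of the kernel \cite{akella}. Under that assumption, the optimal number of simulations for accuracy $\eps$ in dimension $d$ is $\eps^{-2-d/\nu}$ up to logarithms \cite{scarlett,vakili}. We call this the \emph{GP rate}.

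Smoothness of a system does not imply that assumption, because robustness is built from minima and maxima. The usual remedy is to look inside the trace and model each predicate separately \cite{silvetti,ghosh,mathesen}. Ghosh et al.\ \cite{ghosh} prove that this works when the predicates are fixed smooth functions observed with measurement noise. For a stochastic system, however, it estimates the robustness of the mean trace, which differs from the mean robustness. To our knowledge, the best bounds available for stochastic systems with smooth runs were the GP rate from below and the Lipschitz bandit rate $\eps^{-2-d}$ \cite{kleinberg} from above. We close this gap.

\paragraph{Contributions}
The \emph{main} contribution is Table~\ref{tab}, proved in Theorems~\ref{thm:upper} and~\ref{thm:lower}. It concerns a fixed bounded discrete-time formula, with a separate output for each predicate, whose robustness depends on at least two samples. Runs are independent, and each lies in a fixed RKHS ball up to a bounded offset. The central entry is the lower bound $\eps^{-1-d/2}$, which holds for every algorithm, even one that sees whole traces. It implies that the GP rate is attainable, up to logarithms, exactly when $1/d+1/\nu\ge1/2$.

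\emph{Second}, we give an active algorithm that matches the lower bound for every such formula. For the Gaussian kernel and $d\ge3$, it uses about the square root of the number of simulations in the Lipschitz bound. It is then polynomially faster than every passive design, unless the formula is conjunctive. For H\"older classes, in contrast, passive designs are minimax optimal \cite{paquier}.

\emph{Third}, we settle the observation model of \cite{chen}, in which only noisy values of the objective are seen, and we derive lower bounds on regret (Theorem~\ref{thm:regret}).

\begin{table}[t]
\centering
\caption{The exponent $p$ for which the optimal number of simulations lies between $c\eps^{-p}$ and $\tO(\eps^{-p})$. Here $\nu\in(2,\infty]$ and $p_0=2+d/\nu$.}
\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Trace oracle}&\multicolumn{2}{c}{Value oracle}\\
Formula&active&passive&active&passive\\
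\midrule
conjunctive&$\max\{p_0,1+d/2\}$&$\max\{p_0,1+d/2\}$&$2+d/2$&$2+d/2$\\
disjunctive&$\max\{p_0,1+d/2\}$&$\max\{p_0,d\}$&$2+d/2$&$2+d$\\
mixed&$\max\{p_0,1+d/2\}$&$\max\{p_0,d\}$&$2+d$&$2+d$\\
\bottomrule
\end{tabular}
\end{table}

The proofs use several known ideas. The algorithm combines log-sum-exp smoothing of robustness \cite{pant} with multilevel parametric integration \cite{heinrich}. It chooses candidates as in Dudley's approximation of convex bodies \cite{dudley} and in Moreau envelope methods for differences of convex functions \cite{sun}. The lower bound uses the fact that one observation of a random affine function is a sample from a Radon projection of its law \cite{beran}. An oscillation is nearly invisible in projections along other directions \cite{quinto}. The link between such projections and averages of ridge functions also appears in \cite{ongie}.

\paragraph{Organization}
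Section~\ref{sec:prelim} reviews STL and the kernels. Section~\ref{sec:problem} states the mining problem and reduces it to a family of convex problems. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:cases} applies the results to two templates of \cite{chen}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $c$ and $C$ are positive constants that depend only on $d$, the kernel and the formula, including its horizon. The notation $\tO$ also hides powers of the logarithm of the accuracy or of $T$. Accuracy parameters are assumed small enough.

\subsection{Signal Temporal Logic}

Signals are sampled at discrete times. Formulas are built from threshold predicates with $\neg,\wedge,\vee$ and the operators $F$ (eventually) and $G$ (always) over finite nonempty windows. The robustness $r$ of a predicate is its signed distance to the threshold. Negation changes the sign, $\wedge$ and $G$ take minima, and $\vee$ and $F$ take maxima \cite{donze}.

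Fix a formula $\varphi$, push its negations to the predicates, and unroll its windows. Each predicate and sampling time gives a \emph{margin} $y_i$, equal to minus the robustness of that predicate at that time. Then
\[
-r=\Phi(y_1,\dots,y_n),
\]
where $\Phi$ is built from the coordinates by $\max$ and $\min$. We assume that each predicate occurs once and reads its own output, so every $y\in\R^n$ comes from some trace. Only the lower bounds use this assumption.

We exclude the case where $\Phi$ equals a single coordinate. We call $\varphi$ \emph{conjunctive} if $\Phi=\max_{i\in I}y_i$ for some set $I$, \emph{disjunctive} if $\Phi=\min_{i\in I}y_i$ for some $I$, and \emph{mixed} otherwise. For example, with windows of at least two samples, $G(s<0)$ is conjunctive, $F(s<0)$ is disjunctive, and $GF(s<0)$ is mixed.

\begin{lemma}
\label{lem:restrict}
If $\varphi$ is not conjunctive, one can set each margin to $u$, $v$ or $-1$ so that $\Phi=\min(u,v)$ for all $u,v\in[-1,1]$. If $\varphi$ is not disjunctive, one can set each margin to $u$, $v$ or $1$ so that $\Phi=\max(u,v)$ for all such $u,v$.
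\end{lemma}

\begin{proof}
By distributivity, $\Phi=\max_{I\in\mathcal I}\min_{i\in I}y_i$, where no member of $\mathcal I$ contains another. If $\varphi$ is not conjunctive, some $I$ has at least two elements. Set one of them to $u$, the rest of $I$ to $v$, and all other margins to $-1$. Every other term contains a margin outside $I$, so it equals $-1$. The second claim is dual.
\end{proof}

\subsection{Gaussian Process Kernels}

Let $k$ be the Gaussian kernel or a Mat\'ern kernel of smoothness $\nu>2$, with length-scale $l$ and $k(x,x)=1$. For the Gaussian kernel we put $\nu=\infty$ and $d/\nu=0$. We have $k(x,x')=\int e^{i\omega\cdot(x-x')}\mu(d\omega)$. The probability measure $\mu$ has density proportional to $e^{-l^2|\omega|^2/2}$ in the Gaussian case and to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$ in the Mat\'ern case. The RKHS consists of the real functions
\begin{equation}
\label{eq:rkhs}
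g(x)=\int e^{i\omega\cdot x}u(\omega)\,\mu(d\omega),\qquad \|g\|_k=\|u\|_{L^2(\mu)}<\infty;
\end{equation}
see \cite[Theorem 10.12]{wendland}.

\begin{lemma}
\label{lem:band}
Let $\|g\|_k\le1$. Then $|g|\le1$, and the first and second derivatives of $g$ are bounded by $C$. For each $\eta$ there is $\Omega=\tO(\eta^{-1/\nu})$, with $\Omega\ge1$ independent of $g$, and an entire function $\tilde g$, real on $\R^d$, such that
\[
|g-\tilde g|\le\eta\ \text{ on }\R^d,\qquad |\nabla\tilde g(z)|\le C\ \text{ for }|\Im z|\le1/\Omega .
\]
\end{lemma}

\begin{proof}
The first claims follow from the Cauchy--Schwarz inequality, since $\nu>2$ gives $\int|\omega|^4d\mu<\infty$. Define $\tilde g$ by restricting \eqref{eq:rkhs} to $|\omega|\le\Omega$. Then $|g-\tilde g|\le\mu(|\omega|>\Omega)^{1/2}$. This is at most $\eta$ for $\Omega=C\eta^{-1/\nu}$ in the Mat\'ern case, and for $\Omega=C\sqrt{\log(1/\eta)}$ in the Gaussian case. For $|\Im z|\le1/\Omega$ we have $|\nabla\tilde g(z)|\le e\int|\omega||u|\,d\mu\le C$.
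\end{proof}

\section{Requirement Mining Problem Formulation}
\label{sec:problem}

\subsection{Stochastic Cyber-Physical Systems}

The set of initial or environmental conditions is $X=[0,1]^d$. A \emph{run} of the system maps $x\in X$ to a margin vector $Y(x)\in\R^n$. A \emph{system} is a probability law on runs. It is \emph{admissible} if, almost surely,
\[
Y_i(x)=b_i+g_i(x),\qquad |b_i|\le1,\quad\|g_i\|_k\le1\qquad(i=1,\dots,n).
\]
The $b_i$ and $g_i$ are random, and their joint law is arbitrary and unknown. Put
\[
f(x)=\E\,\Phi(Y(x)),\qquad f^*=\max_{x\in X}f(x).
\]
Thus $-f(x)$ is the expected robustness at $x$. By Lemma~\ref{lem:band}, $f$ is $C$-Lipschitz.

One simulation at $x$ is one call to either of two oracles.
\begin{itemize}
\item The \emph{trace oracle} draws a new independent run and returns $Y(x)$.
\item The \emph{value oracle} returns $f(x)$ plus independent $\mathcal N(0,1)$ noise. This is the observation model of \cite[Algorithm 1]{chen}.
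\end{itemize}
An \emph{active} algorithm may choose each query from the previous answers. A \emph{passive} algorithm chooses all queries before seeing any answer. Both may be randomized.

\subsection{Problem Statement}

Let $\varphi_\pi$ be the formula obtained by relaxing every predicate of $\varphi$ by $\pi$. For a template with one predicate, $\pi$ is simply its threshold. The expected robustness of $\varphi_\pi$ at $x$ is $\pi-f(x)$. As in \cite{chen}, we want the worst-case robustness to lie between $0$ and $\eps$.

\begin{problem}
\label{prob}
Given $\varphi$ and $\eps$, output $\hat\pi$ such that, for every admissible system, $f^*\le\hat\pi\le f^*+\eps$ with probability at least $2/3$.
\end{problem}

We seek the smallest budget $N$ of simulations with which Problem~\ref{prob} can be solved.

\subsection{Requirement Mining as Optimization}

We can write $\Phi=P-Q$, where $P$ and $Q$ are maxima of finitely many linear forms. This follows by induction from the identities
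\begin{align*}
\max(P_1-Q_1,P_2-Q_2)&=\max(P_1+Q_2,P_2+Q_1)-(Q_1+Q_2),\\
\min(P_1-Q_1,P_2-Q_2)&=(P_1+P_2)-\max(P_1+Q_2,P_2+Q_1).
\end{align*}
We take $Q=0$ for conjunctive formulas and $P=0$ for disjunctive ones. By Lemma~\ref{lem:band}, there is a constant $M$ such that $\ell(Y(x))+M|x|^2/2$ is convex for each of these linear forms $\ell$. Hence
\[
f_+(x)=\E P(Y(x))+\tfrac M2|x|^2,\qquad f_-(x)=\E Q(Y(x))+\tfrac M2|x|^2
\]
are convex on $\R^d$, and $f=f_+-f_-$. Their subgradients at points of $X$ have norm at most a constant $L$.

Let $\mathcal Z$ be a $(\sqrt\eps/2)$-net of $\{x+u:x\in X,\ |u|\le L\}$ with at most $C\eps^{-d/2}$ points. The next lemma gives that many candidates for the maximizer, although $f$ need not be differentiable.

\begin{lemma}
\label{lem:cand}
For each $z\in\mathcal Z$, let $x_z\in X$ minimize $f_-(x)+|x-z|^2/2$ over $X$ to within $\eps/4$. Then $\max_{z}f(x_z)\ge f^*-3\eps/8$.
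\end{lemma}

\begin{proof}
Let $x^*$ maximize $f$, and let $u$ be a subgradient of $f_+$ at $x^*$. Choose $z\in\mathcal Z$ with $|x^*+u-z|\le\sqrt\eps/2$, and put $v=x_z-x^*$. Then
\[
f_+(x_z)\ge f_+(x^*)+u\cdot v,\qquad
f_-(x_z)\le f_-(x^*)+(z-x^*)\cdot v-\tfrac12|v|^2+\tfrac\eps4 .
\]
Subtracting gives
\[
f(x_z)\ge f^*+(x^*+u-z)\cdot v+\tfrac12|v|^2-\tfrac\eps4\ge f^*-\tfrac12|x^*+u-z|^2-\tfrac\eps4 .\qedhere
\]
\end{proof}

\section{Active Learning Algorithm}
\label{sec:upper}

Plain averaging would cost about $\eps^{-2}$ simulations for each candidate. Traces reduce this to about $\eps^{-1}$. We first learn the expectation of a softened robustness on all of $X$, which is cheap because that function is smooth. We then sample only the small difference between the true and the softened robustness.

\subsection{Multilevel Mining Algorithm}

Let $\Gamma$ be $\Phi$ or $Q$, written with binary maxima and minima of linear forms. For $0<h\le1$, let $\Gamma_h$ be the result of replacing $\max(u,v)$ by $h\log(e^{u/h}+e^{v/h})$ and $\min(u,v)$ by $-h\log(e^{-u/h}+e^{-v/h})$.

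\medskip
\noindent\textbf{Algorithm 1} (trace oracle). Put $\eta=\eps/\log^{d+1}(1/\eps)$, and let $h$ be a power of two in $[\sqrt\eps/2,\sqrt\eps]$.
\begin{enumerate}
\item For $\Gamma\in\{\Phi,Q\}$, build an estimate $\hat F_\Gamma$ of $x\mapsto\E\Gamma_h(Y(x))$ with uniform error $\eta$, using Lemma~\ref{lem:multi}.
\item Define $\mathrm{Eval}(\Gamma,x)$ as $\hat F_\Gamma(x)$ plus the average of $(\Gamma-\Gamma_h)(Y(x))$ over $\lceil Ch^2\eta^{-2}\log(1/\eps)\rceil$ new simulations at $x$.
\item For each $z\in\mathcal Z$, compute $x_z$ by the search of Lemma~\ref{lem:search}. Use $\mathrm{Eval}(Q,x)+M|x|^2/2$ as the value of $f_-(x)$.
\item Output $\hat\pi=\max_z\mathrm{Eval}(\Phi,x_z)+\eps/2$.
\end{enumerate}

\subsection{Simulation Bound of the Algorithm}

\begin{lemma}
\label{lem:soft}
The function $\Gamma_h$ is $C$-Lipschitz on $\R^n$. It is holomorphic on the strip $\max_i|\Im y_i|<ch$, where it satisfies $|\Gamma_h(y)-\Gamma(\Re y)|\le Ch$.
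\end{lemma}

\begin{proof}
On real arguments, each softened operation is $1$-Lipschitz in the maximum norm. This gives the first claim.

Choose $c$ so that on the strip all the linear forms have imaginary part less than $h$ in absolute value. Suppose $|\Im u|,|\Im v|<h$, and put $m=\max(\Re u,\Re v)$. The numbers $e^{u/h}$ and $e^{v/h}$ lie in the convex sector $|\arg|<1$, and so does their sum. The modulus of the sum is between $\cos(1)e^{m/h}$ and $2e^{m/h}$. Hence the softened maximum is holomorphic, has imaginary part less than $h$ in absolute value, and has real part within $h\log2$ of $m$. The minimum is symmetric. The result follows by induction on the expression.
\end{proof}

\begin{lemma}
\label{lem:multi}
Let $h=2^{-J}\in[\eta,1]$. There is a passive design with
\[
\tO\big(\eta^{-2-d/\nu}+\eta^{-2}h^{2-d}\big)
\]
trace queries that estimates $\E\Gamma_h(Y(x))$ within $\eta$, simultaneously for all $x\in X$, with probability at least $9/10$.
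\end{lemma}

\begin{proof}
Put $h_j=2^{-j}$, $\Delta_0=\Gamma_1$ and $\Delta_j=\Gamma_{h_j}-\Gamma_{h_{j-1}}$ for $j\ge1$. Then $\Gamma_h=\sum_{j=0}^J\Delta_j$. By Lemma~\ref{lem:soft}, $\Delta_j$ is holomorphic and $|\Delta_j(y)|\le Ch_j$ whenever $\max_i|\Im y_i|<ch_j$ and $\max_i|\Re y_i|\le4$. We estimate each $F_j(x)=\E\Delta_j(Y(x))$ separately.

\emph{Approximation.} Put $\eta'=\eta/\log^2(1/\eta)$. Apply Lemma~\ref{lem:band} with accuracy $\eta'$ to obtain $\Omega$ and $\tilde Y_i=b_i+\tilde g_i$. Divide $X$ into equal cubes whose side $\rho_j$ is of order $\min(h_j,1/\Omega)$, with a small enough constant.

Let $x_0$ be the center of a cube. On the complex polydisc of radius $\rho_j$ about $x_0$, we have $|\tilde Y_i(z)-\tilde Y_i(x_0)|\le C\rho_j<ch_j$, and $\tilde Y_i(x_0)$ is real. So $\Delta_j(\tilde Y(z))$ is holomorphic and bounded by $C$ there. The cube lies in the polydisc of half that radius. By Cauchy's estimates, the Taylor polynomial of degree $m$ in each variable has error at most $C2^{-m}$ on the cube. Take $m=\lceil\log_2(1/\eta')\rceil$.

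On $X$ we also have $|\Delta_j(Y)-\Delta_j(\tilde Y)|\le C\eta'$. Taking expectations, we find that on each cube $F_j$ is within $C\eta'$ of a polynomial of degree $m$ in each variable.

\emph{Estimation.} In each cube take the $(m+1)^d$ tensor Chebyshev nodes. Interpolation at these nodes has norm $\Lambda\le(C\log m)^d$ in the supremum norm \cite[Theorem 15.2]{trefethen}. At each node, average $\Delta_j(Y(x))$ over $\lceil C(h_j/\eta')^2\log(1/\eta)\rceil$ simulations. The total number of nodes is polynomial in $1/\eta$. So Hoeffding's inequality shows that, with probability $9/10$, all averages at all levels have error at most $\eta'$.

Interpolating the averages estimates $F_j$ within $C\Lambda\eta'$. The total error is at most $C(J+1)\Lambda\eta'\le\eta$. Since $h_j\ge\eta$, the number of simulations is
\[
\tO\Big(\eta^{-2}\sum_{j=0}^Jh_j^2\,(\Omega^d+h_j^{-d})\Big)=\tO\big(\eta^{-2-d/\nu}+\eta^{-2}h^{2-d}\big).\qedhere
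\]
\end{proof}

The following nested trisection search is standard. We include its error analysis.

\begin{lemma}
\label{lem:search}
Suppose that a convex $C$-Lipschitz function $U$ on $X$ can be evaluated with arbitrary errors of size at most $2\eta$. Then $O(\log^d(1/\eta))$ evaluations yield a point whose value is within $O(\eta\log^d(1/\eta))$ of the minimum.
\end{lemma}

\begin{proof}
First let $d=1$, with errors of size at most $\delta\ge\eta$. Evaluate the trisection points $u<v$ of the current interval. Discard the outer third next to the larger observed value.

Suppose the right third is discarded. Then $U(u)\le U(v)+2\delta$, and convexity gives $U(t)\ge U(v)-2\delta$ on that third. So the minimum over the interval grows by at most $2\delta$. After $O(\log(1/\eta))$ steps the interval has length at most $\eta$. Any of its points is then within $O(\delta\log(1/\eta))$ of optimal.

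For $d>1$, the minimum of $U$ over the last $d-1$ coordinates is a convex $C$-Lipschitz function of the first. By induction, it can be evaluated within $\delta=O(\eta\log^{d-1}(1/\eta))$. Search over the first coordinate, and then run the inner search once more.
\end{proof}

\begin{theorem}
\label{thm:upper}
For each entry $p$ of Table~\ref{tab}, Problem~\ref{prob} can be solved with $\tO(\eps^{-p})$ simulations.
\end{theorem}

\begin{proof}
\emph{Trace oracle, active.} Step 1 of Algorithm 1 costs $\tO(\eps^{-2-d/\nu}+\eps^{-1-d/2})$ and fails with probability at most $2/10$. Steps 3 and 4 make $\tO(\eps^{-d/2})$ calls to $\mathrm{Eval}$, each of cost $\tO(1/\eps)$.

We have $|\Gamma-\Gamma_h|\le Ch$. Apply Hoeffding's inequality to each call, conditionally on the past. With probability $9/10$, all the averages in Step 2 have error at most $\eta$. So, with probability at least $7/10$, every call returns $\E\Gamma(Y(x))$ within $2\eta\le\eps/8$.

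On this event, Lemma~\ref{lem:search} shows that each $x_z$ meets the hypothesis of Lemma~\ref{lem:cand}. The maximum in Step 4 therefore lies in $[f^*-\eps/2,f^*+\eps/8]$, and $\hat\pi$ is correct.

\emph{Trace oracle, passive.} If $\varphi$ is conjunctive, then $f_-=M|x|^2/2$ is known. Step 3 needs no simulation, and the algorithm is passive. For any other formula, apply Lemma~\ref{lem:multi} to $\Phi$ with $\eta=h$ equal to a power of two of order $c\eps$. Since $|\Phi-\Phi_h|\le Ch$, this estimates $f$ uniformly within $\eps/2$, at cost $\tO(\eps^{-2-d/\nu}+\eps^{-d})$. Output the maximum of the estimate plus $\eps/2$.

\emph{Value oracle.} Averaging $\tO(\eps^{-2})$ answers evaluates $f(x)$ within $\eta$, with failure probability any fixed power of $\eps$. For conjunctive formulas, evaluate $f$ at the known points $x_z$. This is passive. For disjunctive formulas, $f_-=M|x|^2/2-f$ can be evaluated, so Steps 3 and 4 apply. Both cases cost $\tO(\eps^{-2-d/2})$. Finally, for any formula, evaluating the Lipschitz function $f$ on a grid of spacing $c\eps$ is passive and costs $\tO(\eps^{-2-d})$.
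\end{proof}

\begin{remark}
On the same event, the candidate that attains the maximum in Step 4 has $f(x_z)\ge f^*-\eps$. So Algorithm 1 also solves the falsification problem to accuracy $\eps$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

In the main construction, $\Phi$ computes the absolute value of a random affine function of $x$. We alter the law of this function so that its value at a secret point $a$ changes in distribution, while its values at points far from $a$ barely do.

\subsection{Testing for a Hidden Bump}

Let $\mathcal A_h=X\cap h\mathbb Z^d$. This grid has at least $h^{-d}$ points, and
\begin{equation}
\label{eq:sum}
\sum_{a\in\mathcal A_h}(1+|x-a|/h)^{-d-1}\le C\qquad(x\in X).
\end{equation}
For two systems, write $\KL_x$ for the Kullback--Leibler divergence between their answers at $x$. We use three standard facts.
\begin{itemize}
\item For densities, $\KL(p\|q)\le\int(p-q)^2/q$. For the value oracle, $\KL_x$ is half the squared difference of the two values of $f(x)$.
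\item By the chain rule, the divergence between the laws of a whole execution is $\E\sum_t\KL_{x_t}$, with the expectation taken under the first system.
\item If the values $f^*$ of the two systems differ by more than $\eps$, a solution of Problem~\ref{prob} distinguishes them with total variation at least $1/3$. By Pinsker's inequality, the divergence is then at least $2/9$.
\end{itemize}
The regret of queries $x_1,\dots,x_T$ is $R_T=\sum_{t=1}^T(f^*-f(x_t))$.

\begin{lemma}
\label{lem:test}
Fix $\alpha,\lambda>0$. Suppose that for every small $h$ there are admissible systems $S_0$ and $S_a$, $a\in\mathcal A_h$, with objectives $f_0\equiv0$ and $f_a$, such that for all $x\in X$,
\[
f_a(a)\ge ch^\alpha,\qquad |f_a(x)|\le\frac{Ch^\alpha}{1+|x-a|/h},\qquad\sum_a\KL_x(S_0\|S_a)\le Ch^\lambda .
\]
Then every active solution of Problem~\ref{prob} has $N\ge c\eps^{-(d+\lambda)/\alpha}$. Also, for every algorithm and every $T$, some admissible system has $\E R_T\ge cT^{1-\alpha/(d+\lambda)}$.
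\end{lemma}

\begin{proof}
Let $D_a$ be the divergence between the executions on $S_0$ and $S_a$. With $N$ queries, $\sum_aD_a\le CNh^\lambda$. Take $h=C\eps^{1/\alpha}$, so that $f_a(a)>\eps$. Then every $D_a$ is at least $2/9$, and hence $N\ge ch^{-d-\lambda}$.

For the regret, choose a constant $K$ such that $f_a(x)\le f_a(a)/2$ whenever $|x-a|>Kh$. Let $V_a$ be the fraction of the $T$ queries within distance $Kh$ of $a$. Then $\sum_aV_a\le C$. So some $a$ satisfies
\[
\E_0V_a+D_a\le C(h^d+Th^{d+\lambda}).
\]
For $h=cT^{-1/(d+\lambda)}$, the right side is at most $1/8$. Pinsker's inequality gives $\E_aV_a\le1/8+1/4<1/2$. Therefore $\E_aR_T\ge Tf_a(a)/4\ge cTh^\alpha$.
\end{proof}

\subsection{A Perturbation Visible Only Near One Point}

Fix a smooth radial probability density $\chi$ on $\R^d$, supported in the ball of radius $1/\sqrt d$. If $B\sim\chi$, then $|B\cdot x|\le1$ for $x\in X$. Fix a smooth function $\zeta$ supported in $[-1,1]$ such that
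\[
\Psi=\zeta^{(d)}\ \text{ has }\ \Psi(0)>0,\qquad\psi=\Psi''\ \text{ has }\ |\psi|\le1/4 .
\]
Note that $\int\psi=0$. For $0<h\le1$ and $|v|\le\sqrt d$, define
\[
p_v(z)=\int\psi\Big(\frac{z-B\cdot v}h\Big)\chi(B)\,dB,\qquad\Xi(u)=\int\Psi(-B\cdot u)\chi(B)\,dB .
\]
Finally, let $\beta$ be the probability density proportional to $h/(h+|z|)^2$ on the interval $|z|\le1+\sqrt d$.

\begin{lemma}
\label{lem:radon}
We have $\Xi(0)>0$ and $|\Xi(u)|\le C(1+|u|)^{-d-1}$. Moreover,
\begin{align}
\int|z|\,p_v(z)\,dz&=2h^2\,\Xi(v/h),\label{eq:signal}\\
\int\frac{p_v(z)^2}{\beta(z)}\,dz&\le Ch^2(1+|v|/h)^{-d-1}.\label{eq:info}
\end{align}
\end{lemma}

\begin{proof}
Clearly $\Xi(0)=\Psi(0)$. Let $\chi_1$ be the density of one coordinate of $B$. It is smooth and compactly supported. For $v\ne0$, radial symmetry and $d+2$ integrations by parts give
\[
p_v(z)=\int\psi\Big(\frac{z-s|v|}h\Big)\chi_1(s)\,ds=\Big(\frac h{|v|}\Big)^{d+2}\int\zeta\Big(\frac{z-s|v|}h\Big)\chi_1^{(d+2)}(s)\,ds .
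\]
The last integrand is bounded, and it vanishes outside an interval of length $2h/|v|$. Since also $|p_v|\le1/4$, we obtain
\begin{equation}
\label{eq:decay}
|p_v(z)|\le C(1+|v|/h)^{-d-3}.
\end{equation}
The same argument, with $d$ integrations by parts, gives the bound on $\Xi$.

Two integrations by parts give $\int|z|\,\psi((z-t)/h)\,dz=2h^2\Psi(-t/h)$. Putting $t=B\cdot v$ and integrating against $\chi$ proves \eqref{eq:signal}.

The function $p_v$ vanishes outside $|z|\le h+|v|$. Since $\int_\R h/(h+|z|)^2dz=2$, on this interval we have $\beta(z)\ge h/(8(h+|v|)^2)$. By \eqref{eq:decay}, the left side of \eqref{eq:info} is at most
\[
C\,\frac{(h+|v|)^3}h\,(1+|v|/h)^{-2d-6}=Ch^2(1+|v|/h)^{-2d-3}.\qedhere
\]
\end{proof}

We now turn random affine functions into systems. Let $w(x)=e^{-|x|^2/(2l^2)}$, so that $c\le w\le1$ on $X$. The Fourier transform of a polynomial times $w$ is a polynomial times $e^{-l^2|\omega|^2/2}$. By \eqref{eq:rkhs}, such functions belong to the RKHS of either kernel. On the finite-dimensional space of polynomials $q$ of degree at most two, $\|wq\|_k$ is thus at most $C$ times the largest coefficient in absolute value.

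Let $Z$ be a random affine function and $q$ a fixed polynomial of degree at most two, both with coefficients bounded by $C$. For a small constant $\kappa>0$, Lemma~\ref{lem:restrict} gives the following admissible systems.
\begin{itemize}
\item If $\varphi$ is not disjunctive, $\mathrm{Max}(Z,q)$ takes $u,v=\kappa w(\pm Z-q)$ in the second assignment of the lemma. Its objective is $\kappa w(x)(\E|Z(x)|-q(x))$.
\item If $\varphi$ is not conjunctive, $\mathrm{Min}(Z,q)$ takes $u,v=\kappa w(\pm Z+q)$ in the first assignment. Its objective is $\kappa w(x)(q(x)-\E|Z(x)|)$.
\end{itemize}
In both cases, for fixed $q$, the trace at $x$ is a fixed function of $Z(x)$. So it suffices to bound divergences between laws of $Z(x)$.

In the constructions below, $Z$ is with probability $1/2$ a constant function whose value has density $\beta$. We call this the \emph{background}. It ensures that the density of $Z(x)$ is at least $\beta/2$ under every hypothesis.

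\subsection{Simulation and Regret Lower Bounds}

\begin{theorem}
\label{thm:lower}
For each entry $p$ of Table~\ref{tab}, every solution of Problem~\ref{prob} in the corresponding model needs at least $c\eps^{-p}$ simulations.
\end{theorem}

\begin{proof}
A lower bound for active algorithms also holds for passive ones. The following four steps therefore cover the table.

\medskip
\emph{Step 1: the active exponents $1+d/2$ (traces) and $2+d/2$ (values), for all formulas.}
Outside the background, let $Z(x)=A+B\cdot x$. Under the null hypothesis, $A$ is uniform on $[-2,2]$ and $B\sim\chi$ is independent of $A$. Under hypothesis $a\in\mathcal A_h$, the pair $(A,B)$ has density
\[
\Big[\tfrac14\mathbf 1_{\{|A|\le2\}}+\sigma\psi\Big(\frac{A+B\cdot a}h\Big)\Big]\chi(B),
\]
where $\sigma\in\{1,-1\}$ is chosen below. This is a probability density, because the perturbation is supported in $|A|\le2$, has size at most $1/4$, and integrates to zero in $A$.

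For uniform $A$ and $|t|\le2$ we have $\E|A+t|=1+t^2/4$. Hence $q(x)=\E_0|Z(x)|$ is a quadratic polynomial on $X$, with bounded coefficients. Under hypothesis $a$, the density of $Z(x)$ changes by $\sigma p_{x-a}/2$. By \eqref{eq:signal},
\[
\E_a|Z(x)|-q(x)=\sigma h^2\,\Xi\big((x-a)/h\big).
\]
If $\varphi$ is not disjunctive, use $\mathrm{Max}(Z,q)$ and $\sigma=1$. Otherwise use $\mathrm{Min}(Z,q)$ and $\sigma=-1$. In both cases,
\[
f_0\equiv0,\qquad f_a(x)=\kappa w(x)\,h^2\,\Xi\big((x-a)/h\big).
\]
For the trace oracle, the background and \eqref{eq:info} give
\[
\KL_x(S_0\|S_a)\le\int\frac{(p_{x-a}/2)^2}{\beta/2}\le Ch^2(1+|x-a|/h)^{-d-1}.
\]
By \eqref{eq:sum}, Lemma~\ref{lem:test} applies with $(\alpha,\lambda)=(2,2)$. For the value oracle, $\KL_x=f_a(x)^2/2$, and the lemma applies with $(\alpha,\lambda)=(2,4)$.

\medskip
\emph{Step 2: the passive exponents $d$ (traces) and $2+d$ (values), for formulas that are not conjunctive.}
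For $a\in\mathcal A_h$ and $s\in\{0,1\}$, define $Z_{a,s}$ outside the background by
\[
Z_{a,s}(x)=hA+B\cdot(x-a).
\]
Here $B\sim\chi$, and $A$ is independent of $B$ with density $\frac12\mathbf 1_{[-1,1]}-s\psi$. When $s$ changes from $0$ to $1$, the density of $Z_{a,s}(x)$ changes by $-p_{x-a}/(2h)$. By \eqref{eq:signal},
\begin{equation}
\label{eq:pinned}
\E|Z_{a,0}(x)|-\E|Z_{a,1}(x)|=h\,\Xi\big((x-a)/h\big).
\end{equation}
The function $\E|Z_{a,0}(x)|$ is convex on $\R^d$ and symmetric about $a$, so it is smallest at $a$. Let $q$ be this minimum value, and put $S_{a,s}=\mathrm{Min}(Z_{a,s},q)$. Then $S_{a,0}$ has $f^*=0$. By \eqref{eq:pinned}, $S_{a,1}$ has $f^*\ge f(a)\ge ch$. Take $h=C\eps$, so that the algorithm must distinguish the two systems for every $a$.

For the trace oracle, \eqref{eq:info} gives
\[
\KL_x(S_{a,0}\|S_{a,1})\le C(1+|x-a|/h)^{-d-1}.
\]
For the value oracle, \eqref{eq:pinned} gives the same bound multiplied by $h^2$.

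The law of a passive design does not depend on $a$. We can therefore sum the divergences over $a$ inside the expectation and use \eqref{eq:sum}. This yields $\frac29h^{-d}\le CN$ for traces and $\frac29h^{-d}\le CNh^2$ for values.

\medskip
\emph{Step 3: the active exponent $2+d$ (values), for mixed formulas.}
Let $S_a$ toss a fair coin in each run, and behave as $\mathrm{Max}(Z_{a,0},0)$ or as $\mathrm{Min}(Z_{a,1},0)$ accordingly. By \eqref{eq:pinned},
\[
f_a(x)=\tfrac12\kappa w(x)\,h\,\Xi\big((x-a)/h\big).
\]
Let $S_0$ have all margins equal to zero. For the value oracle, Lemma~\ref{lem:test} applies with $(\alpha,\lambda)=(1,2)$.

\medskip
\emph{Step 4: the active exponent $2+d/\nu$ (traces), for all formulas.}
We adapt the usual bump construction \cite{scarlett} to bounded runs. Let $A$ be uniform on $[-1,1]$, and let $g$ be a fixed function with $\|g\|_k\le1/2$. Set every margin equal to $A+(1-|A|)g(x)$. This system is admissible, and $f=g/2$.

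Write $t=g(x)$. The common margin has density $1/(2(1+t))$ on $[-1,t]$ and $1/(2(1-t))$ on $[t,1]$. Comparing with the system $S_0$ given by $g=0$, we get
\[
\KL_x\le(1+t)\frac{t^2}{2(1+t)}+(1-t)\frac{t^2}{2(1-t)}=g(x)^2 .
\]
For the Gaussian kernel, take $g=4\eps w$. Then $\|g\|_k=4\eps$ and $f^*=2\eps$, so $N\ge c\eps^{-2}$.

For the Mat\'ern kernel, take $g_a(x)=ch^\nu\xi((x-a)/h)$, where $\xi$ is smooth, supported in the unit ball, and has $\xi(0)=1$. By \eqref{eq:rkhs} and a change of variables,
\[
\|g_a\|_k^2\le Cc^2h^{2\nu+d}\int|\hat\xi(\omega)|^2\big(2\nu/l^2+|\omega|^2/h^2\big)^{\nu+d/2}d\omega\le Cc^2 .
\]
For small $c$, Lemma~\ref{lem:test} applies with $(\alpha,\lambda)=(\nu,2\nu)$.
\end{proof}

\begin{theorem}
\label{thm:regret}
For every formula of Table~\ref{tab}, every algorithm and every $T$, some admissible system has
\[
\E R_T\ge\begin{cases}
cT^{d/(d+2)}&\text{with the trace oracle},\\
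cT^{(d+2)/(d+4)}&\text{with the value oracle},\\
cT^{(d+1)/(d+2)}&\text{with the value oracle, if $\varphi$ is mixed}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Apply the second part of Lemma~\ref{lem:test} to the systems of Steps 1 and 3.
\end{proof}

\begin{remark}
The regret bound of \cite{chen} assumes that $f$ itself is drawn from a Gaussian process. Theorem~\ref{thm:regret} shows that its rate $\tO(\sqrt T)$ cannot be guaranteed from smoothness of the system, whatever acquisition rule is used. The outputs in Steps 1 to 3 are only constants and quadratic polynomials times one fixed Gaussian function.
\end{remark}

\begin{remark}
The background concentrates near zero as $h\to0$, but the failure of the GP rate does not depend on this. Replace $\beta$ by the uniform density on the same interval. In Step 1, $Z(x)$ then has a density bounded uniformly in $x$ and $h$. By \eqref{eq:decay}, inequality \eqref{eq:info} holds with $h$ in place of $h^2$. Lemma~\ref{lem:test} with $(\alpha,\lambda)=(2,1)$ still gives $N\ge c\eps^{-(d+1)/2}$ for the trace oracle.
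\end{remark}

\begin{remark}
Fresh randomness is essential. Suppose that the same run can be replayed at several initial conditions. Lemma~\ref{lem:band} and Chebyshev interpolation on cubes of side $c/\Omega$ recover one run within $\eps/4$ from $\tO(\eps^{-d/\nu})$ simulations. Averaging $\Phi$ over $\tO(\eps^{-2})$ recovered runs estimates $f$ uniformly within $\eps/2$, by Hoeffding's inequality on a grid and the Lipschitz bound. This restores the GP rate.
\end{remark}

\section{Case Studies}
\label{sec:cases}

We apply Table~\ref{tab} to two templates from the automatic transmission study of \cite{chen}. We use the Gaussian kernel and windows of at least two samples. The statements concern the worst admissible system for each template, and make no claim about that particular Simulink model.

\subsection{The Operating Region}

The template $G((\mathit{speed}<\pi_1)\wedge(\mathit{RPM}<\pi_2))$ is conjunctive. For $d=6$, the GP rate has exponent $2$. The true exponent is $5$ with values and $4$ with traces. In both cases a passive design is optimal, so active learning can save only logarithmic factors in the worst case.

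Letting the miner choose $\pi_1$ and $\pi_2$ separately does not avoid the lower bounds. In Step 1, place $u$ and $v$ at the first two samples of $\mathit{speed}$, set its other samples to $-1$, and let $\mathit{RPM}$ equal $\mathit{speed}$. The expected robustness is then $\min(\pi_1,\pi_2)-f(x)$. Any pair whose worst-case expected robustness lies in $[0,\eps]$ determines $f^*$ within $\eps$.

\subsection{The Acceleration Requirement}

Fix $\pi$ and $\tau$ in the template $\neg(F_{[0,\tau]}(\mathit{speed}>100)\wedge G(\mathit{RPM}<\pi))$, and mine the common relaxation of its predicates. Here
\[
\Phi=\min\Big(\max_{t\le\tau}(\mathit{speed}_t-100),\ \min_t(\pi-\mathit{RPM}_t)\Big),
\]
so the formula is mixed. For $d=6$, the exponent with values is $8$, for both active and passive algorithms. With traces it is $6$ for passive algorithms and $4$ for active ones. For this template, active learning lowers the exponent only if the learner sees the traces.

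\section{Conclusions and Future Work}
\label{sec:conc}

We found the optimal exponents for mining a threshold in expected robustness, for a fixed formula and a stochastic system with smooth, independent runs. With traces, the active exponent is $\max\{2+d/\nu,1+d/2\}$ for every formula in Table~\ref{tab}. The structure of the formula determines whether a passive design can match it.

Three questions remain. We have not proved upper bounds on cumulative regret that match Theorem~\ref{thm:regret}, since Algorithm 1 also queries poor initial conditions. Our constants depend on the horizon, and we have not optimized that dependence. Finally, the upper bounds do not cover runs that depend discontinuously on the initial condition, as can happen at a gear shift.

\end{document}
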